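# Partially Linear Regression using Sparse Network Data: Exact Degree Thresholds for Consistent Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** I revisit the regression model of Auerbach (2022), in which an unobserved confounder also drives link formation. His consistency theorem needs a dense network. I show that the slope can be estimated consistently when the average degree is bounded, or even tends to zero, so that no agent's linking behavior can be learned. For a generic unknown link model, an average degree of $n^{-o(1)}$ suffices. This threshold cannot be lowered, even for invertible blockmodels. The method is based on counting small trees whose vertices are labeled by outcomes and covariates. The same estimator is consistent for every measurable link model when the degree diverges, which is also necessary. For link models of unknown finite rank, I obtain root-$n$ inference at any positive average degree.

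## 1 Introduction

People have few close contacts, however large their community. A survey of a large school records about as many friends per student as a survey of a small one.

This matters when network data are used to control for unobservables. Suppose that family background affects a student's grades, her enrollment in a tutoring program, and her choice of friends. A researcher who wants the effect of tutoring may hope to read family background off the friendships. Three or four friendships, however, say little about any one student.

Auerbach (2022) formalizes the problem as a partially linear regression joined to a nonparametric link model. His main theorem (Proposition 2) gives consistent estimators of the slope and of each agent's unobserved social influence when degrees are proportional to the sample size $n$. He leaves sparse networks open. Auerbach (2021) adds inference, and Xu (2025) allows a nonparametric outcome equation. Like Johnsson and Moon (2021) and McFowland and Shalizi (2023), these papers first learn where individual agents sit in the network, which requires growing degrees.

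This paper shows that the first step can be skipped. The slope depends on the unobservable only through population moments, and these can be estimated from many small neighborhoods. With $d_n$ the order of the average degree, I obtain the following thresholds.

| Target | Restriction on social influence | Consistent estimation over the class is possible if and only if |
|---|---|---|
| Slope | Determined by tree statistics (automatic for a generic link model) | $d_n\ge n^{-o(1)}$ |
| Slope | Any function of linking behavior | $d_n\to\infty$ |
| Social influence, uniformly over agents | Auerbach's continuity conditions | $d_n/\log n\to\infty$ |

The first row is the main contribution. The other two extend the conclusions of Auerbach's theorem from degrees of order $n$ to the smallest degrees possible.

The closest work on sparse networks imposes other structure. Cai (2022) and Li, Chakraborty and Lunde (2025) correct for noise in regressions on a prespecified finite list of network statistics. The latter prove asymptotic normality for acyclic counts when the degree diverges, and my use of two independent counts is a split-sample version of their correction. Here the confounder is an unknown function, and the main question is whether such counts span it. Starck (2025) handles sparsity by imposing homophily. Egami and Tchetgen Tchetgen (2024) use negative controls and a bridge function. The estimability of tree densities in sparse networks is due to Bickel, Chen and Levina (2011). The information those densities carry is studied by Bollobás and Riordan (2011) and Grebík and Rocha (2022), whose invariant σ-fields and quotient construction I adapt.

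There are two limitations. First, the consistency results hold model by model, and I give a rate only in the finite-rank case. Second, the restriction in the first row is shown to be necessary only when the degree is small relative to the variation in link probabilities. At a large fixed degree, community detection may recover more.

## 2 Framework

### 2.1 Model

Agent $i$ has an outcome $y_i$, a row vector of covariates $x_i\in\mathbb R^k$, and an unobserved type $w_i\in[0,1]$. The researcher observes $z_i=(x_i,y_i)$ for $i\le n$ and a symmetric adjacency matrix $D$ with zero diagonal, where

$$y_i=x_i\beta+\lambda(w_i)+\varepsilon_i,\tag{1}$$

$$D_{ij}=\mathbb 1\{\eta_{ij}\le\rho_n f(w_i,w_j)\},\qquad i<j.\tag{2}$$

The term $\lambda(w_i)$ is agent $i$'s social influence. The sequence $\rho_n\in(0,1]$ is unknown, and $d_n:=n\rho_n$. Auerbach's model is the case $\rho_n=1$. By a *model* I mean $f$ together with the law of $(x_i,y_i,w_i)$. Neither depends on $n$.

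**Assumption 1:** The triples $(x_i,w_i,\varepsilon_i)$ are i.i.d. and independent of the i.i.d. variables $\eta_{ij}$. Both $w_i$ and $\eta_{ij}$ are standard uniform. The variables $x_i$, $\lambda(w_i)$ and $\varepsilon_i$ have finite second moments, and $E[\varepsilon_i|x_i,w_i]=0$. The function $f:[0,1]^2\to[0,1]$ is symmetric and measurable, with $\bar f:=\iint f>0$.

The expected degree is about $\bar f d_n$. Write $\mu(u)=E[x_i|w_i=u]$ and $\sigma^2=E[\varepsilon_i^2]$, and define

$$Th(u)=\int f(u,v)h(v)\,dv.$$

On $L^2=L^2([0,1])$, the operator $T$ is self-adjoint with norm at most one. In a *blockmodel*, $[0,1]$ is divided into finitely many intervals and $f$ equals $\Theta_{ab}$ on the product of intervals $a$ and $b$. I call the blockmodel invertible if $\Theta$ is.

### 2.2 Identification

#### 2.2.1 Agent link function

The link function of type $u$ is $f_u=f(u,\cdot)\in L^2$. The next two assumptions weaken Auerbach's Assumptions 2 and 3.

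**Assumption 2:** $\Xi:=E[(x_i-\mu(w_i))'(x_i-\mu(w_i))]$ is positive definite.

**Assumption 3:** $\lambda(u)=\Lambda(f_u)$ almost everywhere, for some Borel function $\Lambda:L^2\to\mathbb R$.

With bounded degrees, an agent's link function cannot be estimated. Some functionals of it can still be measured without bias, and I use these instead.

#### 2.2.2 Agent tree functions

A *box* is a product of half-open intervals in $\mathbb R^{k+1}$ with rational or infinite endpoints. A *labeled tree* $\tau$ has a root $0$, further vertices $1,\dots,|\tau|$, and a box $B_v$ at each vertex $v\ne0$. It has $|\tau|$ edges. Its *tree function* is

$$g_\tau(u)=E\Big[\prod_{v\neq0}\mathbb 1\{z_v\in B_v\}\prod_{vv'\in\tau}f(w_v,w_{v'})\ \Big|\ w_0=u\Big],$$

where the $(z_v,w_v)$ are independent copies of $(z_i,w_i)$. The one-vertex tree gives $g_\tau=1$. Up to scale, a one-edge tree gives an agent's expected number of friends with grades and tutoring status in a given range. Larger trees describe friends of friends, pairs of friends, and so on. A tree is *planted* if its root has exactly one neighbor.

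Let $\mathcal G$ be the σ-field on $[0,1]$ generated by the tree functions and the null sets.

**Assumption 4:** $\lambda$ is $\mathcal G$-measurable.

Every tree function is a product of functions of the form $u\mapsto\langle f_u,h\rangle$, so Assumption 4 implies Assumption 3. Lemma 1 shows that it is often no stronger. Let $q_\phi(u)=E[\phi(z_i)|w_i=u]$, and let $\mathcal P\subseteq L^2(\mathcal G)$ be the closed span of the planted tree functions.

**Lemma 1:** Under Assumption 1,

(i) the span of the tree functions is dense in $L^2(\mathcal G)$;

(ii) $T(q_\phi g)\in\mathcal P$ whenever $E[\phi(z_i)^2]<\infty$ and $g\in L^2(\mathcal G)$;

(iii) if $\lambda$ is in the closure of the range of $T$, then $\lambda\in\mathcal P$, so Assumption 4 holds.

The labels are what make part (iii) work. Unlabeled trees carry no information about types when all types have the same expected degree. Friends' outcomes, however, contain the friends' own social influence, so paths ending in an outcome reveal $T\lambda,T^2\lambda,\dots$. These functions approximately span $\lambda$.

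Appendix A.1 verifies Assumption 4 in the following cases.

* **Generic link models.** It holds for every $\lambda$ if $T$ is injective. Such $f$ form a dense $G_\delta$ subset, in the $L^2$ metric, of the symmetric functions with values in $[0,1]$.
* **Invertible blockmodels.** It is equivalent to Assumption 3.
* **Auerbach's additive and homophily examples.** It holds for every $\lambda$ if $f(u,v)=F(u+v)$ with $F$ strictly monotone, or if $f(u,v)=1-(u-v)^2$.
* **Peer effects.** It holds for every $f$ with $T1>0$ if $\lambda(w_i)$ is a function of $E[x_j|D_{ij}=1,w_i]$ and $E[y_j|D_{ij}=1,w_i]$.

#### 2.2.3 Identification of the regression model

Call the numbers $E[\mathbb 1\{z_i\in B\}g_\tau(w_i)]$, for boxes $B$, the *tree moments*. Multiplied by $\rho_n^{|\tau|}$, each is the probability of an observable event involving $|\tau|+1$ agents. For finitely supported coefficients $c$, let

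$$M(b,c)=E\Big[\Big(y_i-x_ib-\sum_\tau c_\tau g_\tau(w_i)\Big)^2\Big].$$

**Proposition 1:** Under Assumptions 1, 2 and 4, the tree moments determine $M$, and $\beta$ is the unique minimizer of $\inf_cM(b,c)$.

The infimum is unchanged when the tree functions are rescaled, so $\rho_n$ need not be known.

### 2.3 Estimation

#### 2.3.1 Agent tree counts

List all labeled trees as $\tau_1,\tau_2,\dots$ with $|\tau_j|\le j$. This is possible because infinitely many have one edge. Let $\hat\rho$ be the fraction of pairs that are linked, and set

$$\hat d=n\hat\rho,\qquad J=\lceil\sqrt{\log n}\,\rceil,\qquad N=\lfloor n/(2J+1)\rfloor.$$

Fix disjoint folds $I_{-J},\dots,I_J$ of $N$ agents each. For $i\in I_0$ and $\tau=\tau_j$ with $j\le J$, put $i_0=i$ and

$$\hat g_j^{\pm}(i)=(N\hat\rho)^{-|\tau|}\sum_{i_1\in I_{\pm1}}\cdots\sum_{i_{|\tau|}\in I_{\pm|\tau|}}\ \prod_{v\ne0}\mathbb 1\{z_{i_v}\in B_v\}\prod_{vv'\in\tau}D_{i_vi_{v'}}.$$

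If $\rho_n$ replaced $\hat\rho$, these would be two conditionally independent and unbiased measurements of $g_{\tau_j}(w_i)$. They are noisy, and often zero, but their products have the right means. Because each vertex has its own fold, the sums can be computed recursively from the leaves, as in color coding (Alon, Yuster and Zwick 1995).

#### 2.3.2 Estimators

The first criterion is a penalized sample analogue of $\inf_c M(b,c)$:

$$\hat Q_1(b)=\inf_{c\in\mathbb R^J}\Big\{\frac1N\sum_{i\in I_0}\prod_{s\in\{+,-\}}\Big(y_i-x_ib-\sum_{j}c_j\hat g^s_j(i)\Big)+n^{-1/3}\sum_{j}\frac{c_j^2}{(1\wedge\hat d)^{|\tau_j|}}\Big\}.$$

The second criterion covers models that violate Assumption 4 but have growing degrees. It keeps Auerbach's idea of differencing matched agents and adds a standard spectral step. Form $D^\circ$ by deleting all links of agents with degree above $\hat d^{5/4}$. Let $\hat P$, with rows $\hat P_i$, be a best Frobenius approximation to $D^\circ$ of rank at most $K=\lceil\hat d^{1/2}\rceil$. Let $\hat{\mathcal M}$ be a collection of $\lfloor n/2\rfloor$ disjoint pairs minimizing $\sum_{\{i,j\}}|\hat P_i-\hat P_j|^2$. Set

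$$\hat Q_2(b)=\frac1n\sum_{\{i,j\}\in\hat{\mathcal M}}\big(y_i-y_j-(x_i-x_j)b\big)^2.$$

The estimator of the slope is

$$\hat\beta\in\arg\min_b\ \min\{\hat Q_1(b),\hat Q_2(b)\}.\tag{3}$$

Asymptotically, neither criterion falls below $\sigma^2$, and neither approaches $\sigma^2$ away from $\beta$. The researcher therefore need not know which one is appropriate.

To estimate social influence, split the agents into halves $A$ and $A'$, with $n'=|A'|$. Compute $\hat P'$, $\hat\rho'$ and $\hat d'$ as above from the subnetwork on $A'$. Replace by zero each row of $\hat P'$ whose norm exceeds $L\hat\rho'\sqrt{n'}$, where $L=(\hat d'/\log n)^{1/4}$. For $i\in A$, let

$$\hat p_i=\sum_{s\in A'}D_{is}\hat P'_s.$$

This is a denoised version of Auerbach's vector of codegrees. Define $\widehat{\lambda(w_i)}$ as the average of $y_t-x_t\hat\beta$ over the $\lceil n^{3/4}\rceil$ agents $t\in A$ with $\hat p_t$ closest to $\hat p_i$. For $i\in A'$, exchange the halves.

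Ties are broken by a fixed rule, and an estimator is set to zero when undefined. Every step takes polynomial time.

#### 2.3.3 Consistency

Uniform estimation of $\lambda(w_i)$ uses the following conditions, all taken from Auerbach (2022).

**Assumption 5:** $\mu$ is bounded, $\lambda(u)$ is a uniformly continuous function of $f_u\in L^2$, and for every $\epsilon>0$,

$$\omega(\epsilon):=\inf_u\int\mathbb 1\{\sup_t|f(u,t)-f(v,t)|<\epsilon\}\,dv>0.$$

I write $d_n\ge n^{-o(1)}$ if $n^\gamma d_n\to\infty$ for every $\gamma>0$. This allows any positive constant, and also sequences such as $1/\log n$. The main result follows.

**Proposition 2:** Suppose Assumptions 1 and 2.

(i) Under Assumption 4, if $d_n\ge n^{-o(1)}$ then $\hat\beta\to_p\beta$.

(ii) Under Assumption 3, if $d_n\to\infty$ then $\hat\beta\to_p\beta$.

(iii) Under Assumptions 3 and 5, if $d_n/\log n\to\infty$ then $\max_{i\le n}|\widehat{\lambda(w_i)}-\lambda(w_i)|\to_p0$.

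Setting $\rho_n=1$ in (ii) and (iii) gives both conclusions of Auerbach's theorem for nonempty networks, with second moments in place of eighth moments. Parts (i) and (ii) use no continuity. Part (i) applies even when the network has no giant component.

#### 2.3.4 Necessity of the conditions

None of the three degree conditions can be weakened, for any estimator, even when $\rho_n$ is known.

**Proposition 3:**

(i) If $d_n\ge n^{-o(1)}$ fails, there are two invertible blockmodels satisfying Assumptions 1–5, with binary $x_i$ and $y_i$, such that no estimator of $\beta$ is consistent in both.

(ii) If $d_n\to\infty$ fails, there are two blockmodels satisfying Assumptions 1–3 and 5, with $f\ge1/2$, such that no estimator of $\beta$ is consistent in both.

(iii) If $d_n/\log n\to\infty$ fails, there is a blockmodel satisfying Assumptions 1–5, with $f\ge1/2$, in which no estimator of $\{\lambda(w_i)\}_{i\le n}$ is uniformly consistent.

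Part (ii) reflects the undetectability of weak communities (Mossel, Neeman and Sly 2015), although the proof here is a direct coupling. It follows from the next result, which classifies every pair $(f,\lambda)$ with $\lambda$ bounded. Let $\mathcal H$ be the σ-field defined like $\mathcal G$, with $\lambda(w_v)$ in place of $z_v$. It depends only on $(f,\lambda)$.

**Proposition 4:** Let $\lambda$ be bounded, and let $f$ take values in an interval of length $\theta\in(0,1]$, with $\bar f>0$.

(i) If $\lambda$ is $\mathcal H$-measurable, then Assumption 4 holds in every model with this $(f,\lambda)$ that satisfies Assumption 1 and has $\varepsilon_i$ independent of $w_i$.

(ii) Otherwise, there is a model with this $(f,\lambda)$ and independent normal errors that satisfies Assumptions 1–2, and a second model that satisfies Assumptions 1–4, such that no estimator of $\beta$ is consistent in both if $\liminf\theta d_n<1$.

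Thus, at low degree and with independent errors, no further pair $(f,\lambda)$ with bounded $\lambda$ can be added to those covered by Proposition 2(i).

#### 2.3.5 Root-$n$ inference for finite-rank link models

When $T$ has finite rank, finitely many trees suffice and the data can find them. Let $\hat G$ be the symmetric part of the matrix with entries $N^{-1}\sum_{i\in I_0}\hat g^+_j(i)\hat g^-_l(i)$. Go through the planted trees among $\tau_1,\dots,\tau_J$ in order. Keep a tree if the submatrix of $\hat G$ indexed by it and the trees already kept has smallest eigenvalue above $n^{-1/4}$.

Let $m$ be the largest number of edges in a kept tree. Recompute the counts of the kept trees using $2m+1$ folds of size $\lfloor n/(2m+1)\rfloor$. Let $\tilde\beta$ minimize the resulting version of $\hat Q_1$, without the penalty.

**Proposition 5:** Suppose Assumptions 1 and 2, that $x_i$ and $\varepsilon_i$ have finite eighth moments, that $T$ has finite rank, and that $\lambda$ is in its range. If $d_n\to d\in(0,\infty]$, then $\sqrt n(\tilde\beta-\beta)\to_d\mathcal N(0,\Omega)$ for a matrix $\Omega$ that can be estimated consistently.

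The rank need not be known. The result covers invertible blockmodels under Assumption 3, for which Auerbach (2021, Proposition C1) obtains root-$n$ normality in dense networks. It also covers the homophily example with affine $\lambda$, since there the range of $T$ consists of all polynomials of degree at most two.

## 3 Conclusion

A network can control for a confounder without revealing any agent's value of it. For a generic link model, the slope can be estimated with a bounded or slowly vanishing number of links per agent. Growing degrees are needed only to cover exceptional link models or to estimate individual social influence. Which exceptional models can be handled at a large fixed degree remains open.

## A Appendix

Throughout, $C$ denotes a constant that may change between lines, and "w.h.p." means with probability tending to one.

### A.1 Lemma 1 and the examples

**Proof of Lemma 1:** Joining two trees at their roots multiplies their tree functions. Labeling the root of $\tau$ with $B$ and attaching it to a new root gives a planted tree with function $T(q_{\mathbb 1_B}g_\tau)$. Every labeled tree arises from the one-vertex tree by these two operations.

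(i) The tree functions are bounded, closed under products, and include $1$. By the functional monotone class theorem, their closed span contains every bounded $\mathcal G$-measurable function.

(ii) The map $(\phi,g)\mapsto T(q_\phi g)$ is bilinear, and $\|T(q_\phi g)\|_\infty\le E[\phi(z_i)^2]^{1/2}\|g\|_2$. It sends $(\mathbb 1_B,g_\tau)$ into $\mathcal P$. Box indicators span a dense subspace of the square-integrable functions of $z_i$, so the claim follows from (i).

(iii) Taking $\phi(x,y)=y-x\beta$ gives $q_\phi=\lambda$, so $T\lambda\in\mathcal P$ by (ii). Applying (ii) repeatedly with $\phi=1$ gives $T^j\lambda\in\mathcal P$ for all $j\ge1$. Hence $\lambda-(I-T^2)^m\lambda\in\mathcal P$ for every $m$. By the spectral theorem, $(I-T^2)^m\lambda$ converges to the projection of $\lambda$ on the kernel of $T$. That projection is zero because the kernel is orthogonal to the range. $\square$

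**The examples.** A self-adjoint $T$ is injective exactly when its range is dense, and then Lemma 1(iii) applies to every $\lambda$. Let $\{h_j\}$ be dense in $L^2$. The range is dense exactly when $f$ belongs to every set

$$U_{jl}=\{f:\|Th-h_j\|_2<1/l\text{ for some }h\in L^2\}.$$

Each $U_{jl}$ is open. It is dense because it contains all invertible blockmodels on sufficiently fine equal partitions. Baire's theorem gives the genericity claim.

In an invertible blockmodel, the range of $T$ consists of all functions constant on blocks. These are exactly the functions satisfying Assumption 3. In the additive model, the tree function $T1$ is strictly monotone and so generates all Borel sets.

In the homophily model, $T1(u)=11/12-(u-1/2)^2$, so every function symmetric about $1/2$ is $\mathcal G$-measurable. If $\lambda$ is not symmetric, let $g(v)=(v-1/2)(\lambda(v)-\lambda(1-v))$. This function is symmetric and nonzero. Then $T(\lambda g)(u)$ equals a symmetric function plus $\|g\|_2^2(u-1/2)$. By Lemma 1(ii), $u$ itself is $\mathcal G$-measurable.

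Finally, $E[\phi(z_j)|D_{ij}=1,w_i=u]=Tq_\phi(u)/T1(u)$, which is $\mathcal G$-measurable by Lemma 1(ii).

### A.2 Proof of Proposition 1

For each $\tau$, the tree moments determine the measure $B\mapsto E[\mathbb 1\{z_i\in B\}g_\tau(w_i)]$. They therefore determine $E[z_i'z_i]$ and $E[z_ig_\tau(w_i)]$. They also determine $E[g_\tau(w_i)g_{\tau'}(w_i)]$, because the product is a tree function. This gives $M$.

Let $R(b)=\sigma^2+(b-\beta)'\Xi(b-\beta)$. The variables $\varepsilon_i$, $x_i-\mu(w_i)$, and any square-integrable function of $w_i$ are mutually orthogonal. Hence

$$M(b,c)=R(b)+\Big\|\lambda+\mu(\beta-b)-\sum_\tau c_\tau g_\tau\Big\|_2^2.\tag{4}$$

By Assumption 2, $\inf_cM(b,c)\ge R(b)>\sigma^2$ for $b\ne\beta$. By Assumption 4 and Lemma 1(i), $\inf_cM(\beta,c)=\sigma^2$. $\square$

### A.3 Proof of Proposition 2

The proof uses three lemmas. For the first, let $H$ be a tree with $e$ edges whose vertices are assigned to distinct folds of size $N$. Give each vertex $v$ a weight function $\phi_v$, and define

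$$t(H)=E\Big[\prod_v\phi_v(z_v)\prod_{vv'\in H}f(w_v,w_{v'})\Big],\qquad\hat t(H)=\frac1{N(N\rho_n)^e}\sum_{\mathbf i}\prod_v\phi_v(z_{i_v})\prod_{vv'\in H}D_{i_vi_{v'}},$$

where $i_v$ ranges over the fold of $v$.

**Lemma B1:** $E[\hat t(H)]=t(H)$ and

$$\operatorname{Var}(\hat t(H))\le2^{e+1}N^{-1}(1\wedge N\rho_n)^{-e}\prod_vE[\phi_v(z_i)^2].$$

**Proof of Lemma B1:** The mean follows by conditioning on all $(w_i,z_i)$. Let $Y_{\mathbf i}$ be the summand. Two summands with no agent in common are independent. If $\mathbf i$ and $\mathbf i'$ agree exactly on a nonempty vertex set $S$, they share at most $|S|-1$ links, since $H$ is acyclic. Thus

$$\operatorname{Cov}(Y_{\mathbf i},Y_{\mathbf i'})\le E[Y_{\mathbf i}Y_{\mathbf i'}]\le\rho_n^{2e-|S|+1}\prod_vE[\phi_v^2].$$

There are at most $N^{2e+2-|S|}$ such pairs. They contribute at most $N^{-1}(N\rho_n)^{1-|S|}\prod_vE[\phi_v^2]$ to the variance. Summing over $S$ gives the bound. $\square$

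**Lemma B2:** Suppose Assumption 1 and $d_n\ge n^{-o(1)}$. Then

(a) for $l=1,2$, $\hat Q_l(b)\ge R(b)-o_p(1)(1+|b|^2)$ uniformly in $b$, w.h.p.;

(b) under Assumption 4, $\hat Q_1(\beta)\le\sigma^2+o_p(1)$;

(c) $\hat Q_2(\beta)=\sigma^2+n^{-1}\sum_{\hat{\mathcal M}}(\lambda(w_i)-\lambda(w_j))^2+o_p(1)$.

**Proof of Lemma B2:** I begin with $\hat Q_1$. The ratio $\kappa=\hat\rho/\rho_n$ has mean $\bar f$ and variance $O(n^{-1}+(nd_n)^{-1})$. So $\kappa\to_p\bar f$, and $\kappa\in[\bar f/2,2]$ w.h.p. Let

$$|c|_*^2=\sum_j(1\wedge d_n)^{-|\tau_j|}c_j^2.$$

Substitute $\kappa^{|\tau_j|}c_j$ for $c_j$. This replaces $\hat\rho$ by $\rho_n$ in the counts. Call the resulting unpenalized average $\hat M(b,c)$. W.h.p. the resulting penalty lies between $C^{-J}n^{-1/3}|c|_*^2$ and $C^Jn^{-1/3}|c|_*^2$, where $C^J=n^{o(1)}$.

Expand $\hat M$. By the law of large numbers, the part not involving $c$ differs from its mean by $o_p(1)(1+|b|^2)$. Every other coefficient is a statistic $\hat t(H)$. The terms in $c_j$ have $e=|\tau_j|$ and a coordinate of $z$ as root weight. The terms in $c_jc_l$ have $e=|\tau_j|+|\tau_l|$. All remaining weights are indicators.

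Since $e\le2J$ and $(2n/N)^{2J+1}=n^{o(1)}$, Lemma B1 bounds each variance by $n^{-1+o(1)}(1\wedge d_n)^{-e}$, uniformly over these $O(J^2)$ statistics. By Markov's inequality, w.h.p.

$$\sum_H(1\wedge d_n)^{e}\big(\hat t(H)-t(H)\big)^2\le n^{-4/5}.\tag{5}$$

The Cauchy–Schwarz inequality then gives, uniformly in $(b,c)$,

$$|\hat M(b,c)-M(b,c)|\le o_p(1)(1+|b|^2)+Cn^{-2/5}|c|_*^2.$$

The penalty dominates the last term, and $M(b,c)\ge R(b)$ by (4). This proves (a) for $l=1$.

For (b), fix $\epsilon>0$. By Lemma 1(i) there is a fixed, finitely supported $c$ with $M(\beta,c)\le\sigma^2+\epsilon$. Its support is eventually contained in $\{1,\dots,J\}$. Because $d_n\ge n^{-o(1)}$, it has $|c|_*^2\le n^{o(1)}$. Both the penalty and the error therefore vanish at this $c$, and $\hat Q_1(\beta)\le\sigma^2+\epsilon+o_p(1)$.

I now turn to $\hat Q_2$. Define the row vectors $\xi_i=(x_i-\mu(w_i),\varepsilon_i)$ and $m_i=(\mu(w_i),\lambda(w_i))$, and the column vector $v_b=((\beta-b)',1)'$. Then $y_i-x_ib=(\xi_i+m_i)v_b$. Given $(w,D)$, the matching is fixed and the $\xi_i$ are independent with mean zero.

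Let $s_i=E[|\xi_i|^2|w_i]+|m_i|^2$. These variables are i.i.d. and integrable, so $\max_is_i=o_p(n)$. The cross terms $\xi_i'\xi_j$ and $(\xi_i-\xi_j)'(m_i-m_j)$ are conditionally centered and independent across pairs. Their sums, divided by $n$, have entries with conditional variance at most

$$Cn^{-2}\sum_is_i^2\le C\Big(\frac{\max_is_i}n\Big)\Big(\frac1n\sum_is_i\Big)=o_p(1).$$

Also $n^{-1}\sum_i\xi_i'\xi_i\to_p\operatorname{diag}(\Xi,\sigma^2)$, and omitting one unmatched agent changes this by at most $\max_i|\xi_i|^2/n=o_p(1)$. Therefore

$$\hat Q_2(b)=R(b)+\frac1n\sum_{\hat{\mathcal M}}\big((m_i-m_j)v_b\big)^2+o_p(1)(1+|b|^2).$$

This gives (a) for $l=2$, and (c). $\square$

Let $P_{ij}=\rho_nf(w_i,w_j)\mathbb 1\{i\ne j\}$. The next lemma is a standard consequence of Le, Levina and Vershynin (2017, Theorem 2.1), which I use in the following form. Take a graph with independent links and mean matrix $P$, and let $d_*=n\max P_{ij}$. With probability at least $1-1/n$, deleting the links of any set of at most $10n/d_*$ vertices leaves an adjacency matrix within $C(\sqrt{d_*}+\sqrt{d_{\max}})$ of $P$ in operator norm. Here $d_{\max}$ is the largest remaining degree.

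**Lemma B3:** Under Assumption 1, if $d_n\to\infty$ then $\|\hat P-P\|_F=o_p(d_n)$.

**Proof of Lemma B3:** Given $w$, each degree has mean and variance at most $d_n$. By Chebyshev's inequality, it exceeds $(\bar fd_n/2)^{5/4}$ with probability $O(d_n^{-3/2})$. So w.h.p. at most $10n/d_n$ agents are trimmed, and the cited theorem gives $\|D^\circ-P\|=O_p(d_n^{5/8})$.

Let $W$ have rank at most $K$. Expanding $\|\hat P-D^\circ\|_F^2\le\|W-D^\circ\|_F^2$ gives

$$\|\hat P-P\|_F^2-\|W-P\|_F^2\le2\langle D^\circ-P,\hat P-W\rangle\le2\sqrt{2K}\,\|D^\circ-P\|\big(\|\hat P-P\|_F+\|W-P\|_F\big).$$

Hence $\|\hat P-P\|_F\le\|W-P\|_F+O_p(d_n^{7/8})$. Take $W_{ij}=\rho_nh(w_i,w_j)$ for a fixed step function $h$ on a grid. Its rank is at most $K$ w.h.p., and $E\|W-P\|_F^2/d_n^2\to\|h-f\|_2^2$. This limit can be made arbitrarily small. $\square$

**Proof of Proposition 2:** By Lemma B2(a) and Assumption 2, both criteria are w.h.p. coercive quadratic functions of $b$, so $\hat\beta$ exists. If either criterion is at most $\sigma^2+o_p(1)$ at $\beta$, then (3) implies

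$$(\hat\beta-\beta)'\Xi(\hat\beta-\beta)\le o_p(1)(1+|\hat\beta|^2),$$

and so $\hat\beta\to_p\beta$. Part (i) now follows from Lemma B2(b).

*Part (ii).* By Lemma B2(c), it suffices to show that $n^{-1}\sum_{\hat{\mathcal M}}(\lambda(w_i)-\lambda(w_j))^2\to_p0$. For a matching $\mathcal M$, let

$$\ell(\mathcal M)^2=\frac1n\sum_{\mathcal M}\|f_{w_i}-f_{w_j}\|_2^2.$$

Hoeffding's inequality and the union bound give $|P_i-P_j|^2/(n\rho_n^2)=\|f_{w_i}-f_{w_j}\|_2^2+o_p(1)$ uniformly in $i,j$. Each agent appears in at most one pair, so Lemma B3 and the triangle inequality give

$$d_n^{-1}\Big(\sum_{\mathcal M}|\hat P_i-\hat P_j|^2\Big)^{1/2}=\ell(\mathcal M)+o_p(1)$$

uniformly in $\mathcal M$.

Since $L^2$ is separable, finitely many disjoint Borel sets of diameter at most $\epsilon$ contain $f_{w_i}$ with probability at least $1-\epsilon$. Pair agents within these sets as far as possible, and pair the rest arbitrarily. This matching has $\ell^2\le\epsilon^2+\epsilon+o_p(1)$. As $\epsilon$ is arbitrary, $\ell(\hat{\mathcal M})\to_p0$.

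For any bounded function $\Lambda_0$ with Lipschitz constant $C_0$,

$$\frac1n\sum_{\hat{\mathcal M}}(\lambda(w_i)-\lambda(w_j))^2\le2C_0^2\ell(\hat{\mathcal M})^2+\frac4n\sum_i\big(\Lambda(f_{w_i})-\Lambda_0(f_{w_i})\big)^2.$$

Such functions are dense among the square-integrable functions of $f_{w_i}$. The probability limit of the right side can therefore be made arbitrarily small.

*Part (iii).* It suffices to treat $i\in A$. Let $p(u,v)=\langle f_u,f_v\rangle$ and $\delta(u,v)=\|p(u,\cdot)-p(v,\cdot)\|_2$. Auerbach (2022, Lemma 1 and its proof) shows that $\delta(u,v)\le\|f_u-f_v\|_2$ and that

$$\|f_u-f_v\|_2>\epsilon\quad\Longrightarrow\quad\delta(u,v)>\tfrac{\epsilon^2}4\sqrt{\omega(\epsilon^2/4)}.\tag{6}$$

For $s\in A'$, let $a_s=\hat P'_s/(\rho_n\sqrt{n'})$ and $F_s=(f(w_s,w_t))_{t\in A'}/\sqrt{n'}$. Before rows are set to zero, Lemma B3 gives $\sum_s|a_s-F_s|^2/n'=o_p(1)$. Since $L\to_p\infty$, w.h.p. only rows with $|a_s|>2$ are set to zero. Since $|F_s|\le1$, this can only reduce their error. Afterwards $\max_s|a_s|\le2L$ w.h.p.

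The vectors $\tilde p_i=(n'\rho_n)^{-1}\sum_sD_{is}a_s$ are a common multiple of the $\hat p_i$. Condition on $w$ and the subnetwork on $A'$. The centered summands of $\tilde p_i$ are then independent, with norms at most $U=2L/(n'\rho_n)$ and total variance at most $V=4L^2/(n'\rho_n)$.

Bernstein's inequality in Hilbert space (Pinelis 1994) bounds the probability that such a sum has norm above $\epsilon$ by $2\exp(-\epsilon^2/(2V+2U\epsilon/3))$. For $\epsilon\le1$, this is w.h.p. at most $2\exp(-\epsilon^2\sqrt{d_n\log n}/C)=o(1/n)$. So, uniformly in $i$,

$$\tilde p_i=\frac1{n'}\sum_sf(w_i,w_s)a_s+o_p(1)=\frac1{n'}\sum_sf(w_i,w_s)F_s+o_p(1).$$

By Hoeffding's inequality, coordinate $t$ of the last sum is $(p(w_i,w_t)+o_p(1))/\sqrt{n'}$, uniformly in $i,t$. A second application gives

$$\max_{i,j\in A}\big||\tilde p_i-\tilde p_j|-\delta(w_i,w_j)\big|=o_p(1).$$

For each $\epsilon>0$, w.h.p. every $i\in A$ has at least $\omega(\epsilon)n/4$ agents $j\in A$ with $\delta(w_i,w_j)\le\epsilon$. Thus the selected sets $\mathcal N_i$ satisfy $\max_i\max_{t\in\mathcal N_i}\delta(w_i,w_t)\to_p0$. By (6) and Assumption 5, $\max_i\max_{t\in\mathcal N_i}|\lambda(w_t)-\lambda(w_i)|\to_p0$.

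It remains to control the averages of $\xi_t$. W.h.p. all $|\xi_t|\le\sqrt n$ and $\sum_tE[|\xi_t|^2|w_t]\le Cn$. Condition on $(w,D)$, which fixes the sets $\mathcal N_i$. The means of $\xi_t\mathbb 1\{|\xi_t|\le\sqrt n\}$ have norms summing to at most $C\sqrt n=o(n^{3/4})$. By Bernstein's inequality, the centered sum over $\mathcal N_i$ has norm above $\epsilon n^{3/4}$ with probability at most $2\exp(-n^{1/4}/C)$, where $C$ depends on $\epsilon$. So the averages of $\xi_t$ vanish uniformly in $i$. Finally,

$$y_t-x_t\hat\beta-\lambda(w_i)=\lambda(w_t)-\lambda(w_i)+\varepsilon_t-x_t(\hat\beta-\beta).$$

The claim follows because $\mu$ is bounded and $\hat\beta\to_p\beta$ by part (ii). $\square$

### A.4 Proofs of Propositions 3 and 4

**Lemma B4:** Let two models have functions $f$ with values in $[a,a+\theta]\subseteq[0,1]$, where $0<\theta d_n<1$. Suppose their tree moments agree for all trees with at most $m$ edges. Then the total variation distance between the two laws of the data is at most

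$$\theta d_n+C_m\,n(\theta d_n)^{m+1}.$$

If all tree moments agree, it is at most $\theta d_n$.

**Proof of Lemma B4:** Call a pair *on* if $\eta_{ij}\le\rho_na$, *off* if $\eta_{ij}>\rho_n(a+\theta)$, and *open* otherwise. These states have the same law in both models and are independent of all $(w_i,z_i)$. On pairs are linked and off pairs are not. The open pairs form an Erdős–Rényi graph with probability $\theta\rho_n$.

Given the states and all $(w_i,z_i)$, open pairs are linked independently with probabilities $h(w_i,w_j)$, where $h=(f-a)/\theta$. So, given the states alone, the data on different components of the open graph are independent.

Consider a component that is a tree with at most $m$ edges. The probability of a given link pattern together with given boxes for the $z_i$ is the expectation of a product. The product has one indicator per vertex and one factor $h$ or $1-h$ per edge. Expanding in $f$ gives a linear combination of expectations indexed by subforests. Each of these is a product of tree moments, so the probability is the same in both models.

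The distance is therefore at most the probability that the open graph contains a cycle or a tree with $m+1$ edges. The expected number of such trees is at most $C_mn^{m+2}(\theta\rho_n)^{m+1}$. There are at most $n^l/(2l)$ possible cycles of length $l$. Harris's inequality for decreasing events and the bound $1-x\ge e^{-2x}$ on $[0,1/2]$ give

$$P(\text{no cycle})\ge\exp\Big(-\sum_{l\ge3}(\theta d_n)^l/l\Big)\ge1-\theta d_n.\qquad\square$$

If an estimator is consistent in two models with different slopes, their total variation distance tends to one. It therefore suffices to keep that distance away from one along a subsequence.

**Proof of Proposition 4:** (i) I show that $\mathcal H\subseteq\mathcal G$ whenever $\varepsilon_i$ is independent of $w_i$. For $\phi(x,y)=e^{\mathrm it(y-x\beta)}$, we have $q_\phi=e^{\mathrm it\lambda}E[e^{\mathrm it\varepsilon_i}]$. The last factor is nonzero for small $t$. Apply Lemma 1(ii) to the real and imaginary parts, divide by this factor, and differentiate at $t=0$. This gives $T(\lambda^jg)\in L^2(\mathcal G)$ for all $j\ge0$ and $g\in L^2(\mathcal G)$.

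Because $\lambda$ is bounded, polynomials in $\lambda$ approximate $\mathbb 1\{\lambda\in B\}$ in $L^2$. So $T(\mathbb 1\{\lambda\in B\}g)\in L^2(\mathcal G)$. Induction over trees shows that every generator of $\mathcal H$ is $\mathcal G$-measurable.

(ii) Let $\Pi$ be conditional expectation given $\mathcal H$, and let $r=\lambda-\Pi\lambda\ne0$. Given $w$, draw $w'$ and $w''$ independently from the conditional law of $w$ given $\mathcal H$. Let $\zeta$ be an independent standard normal variable. Consider two models:

$$\begin{aligned}
&\text{Model 1:}\quad f^{(1)}=f,&&x=r(w)+r(w'),&&y=\lambda(w)+\zeta,\\
&\text{Model 2:}\quad f^{(2)}=E[f|\mathcal H\otimes\mathcal H],&&x=r(w'')+r(w'),&&y=\lambda(w'')+\zeta.
\end{aligned}$$

Model 1 has slope $0$ and $\Xi=\|r\|_2^2$. In Model 2, $\Pi\lambda(w'')=\Pi\lambda(w)$ almost surely, so

$$y=x/2+\Pi\lambda(w)+\big[(r(w'')-r(w'))/2+\zeta\big].$$

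The bracket has mean zero given $(x,w)$ because $w'$ and $w''$ are exchangeable. So Model 2 has slope $1/2$, social influence $\Pi\lambda$, and $\Xi=2\|r\|_2^2$. Its link operator is $\Pi T\Pi$.

Let $\mathcal V=L^2(\sigma(\lambda)\vee\mathcal H)$. The proof of Lemma 1(ii), with $\lambda(w_i)$ in place of $z_i$, shows that $T$ maps products $\phi(\lambda)g$ into $L^2(\mathcal H)$, for bounded $\phi$ and bounded $\mathcal H$-measurable $g$. These products span a dense subspace of $\mathcal V$, so

$$T\mathcal V\subseteq L^2(\mathcal H)\subseteq\mathcal V.$$

If $h\in\mathcal V$ and $\Pi h=0$, then $\|Th\|_2^2=\langle h,T^2h\rangle=0$. Therefore $T=\Pi T\Pi$ on $\mathcal V$.

By construction, $q^{(1)}_\phi\in\mathcal V$ and $q_\phi^{(2)}=\Pi q_\phi^{(1)}$ for bounded $\phi$. Hence, for bounded $\mathcal H$-measurable $g$,

$$T(q^{(1)}_\phi g)=\Pi T\Pi(q^{(2)}_\phi g).$$

By induction, the two models have the same tree functions, and these are $\mathcal H$-measurable. Since $q^{(2)}_\phi=\Pi q^{(1)}_\phi$, they also have the same tree moments.

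In particular they share the σ-field $\mathcal G$. It contains $\mathcal H$, by the argument in (i) applied to Model 1. So Model 2 satisfies Assumption 4, and hence Assumption 3. Both $f^{(1)}$ and $f^{(2)}$ take values in the same interval of length $\theta$, and Lemma B4 completes the proof. $\square$

**Proof of Proposition 3:** (i) There is $\gamma>0$ with $d_n\le n^{-\gamma}$ along a subsequence. Fix an integer $m>1/\gamma$. By Lemma B4 with $\theta=1$, it suffices to find invertible blockmodels with slopes $0$ and $1/2$ whose tree moments agree up to $m$ edges.

Let $\mathcal Q_b$ be the set of laws of $(x,y)$ on $\{0,1\}^2$ with four positive cells and $E[y|x=1]-E[y|x=0]=b$. Consider blockmodels with positive block sizes $\pi_a$, a symmetric nonnegative matrix $\Theta$, and a law $Q_a$ for $z$ in each block. For now, allow entries of $\Theta$ to exceed one. If every $Q_a\in\mathcal Q_b$, then (1) holds with slope $b$.

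Since $z$ takes four values, the tree moments with at most $m$ edges form a finite-dimensional vector. Let $\mathcal C_b$ be the set of vectors attained when every $Q_a\in\mathcal Q_b$. Let $\mathcal C_b^*$ be the subset attained with invertible $\Theta$. I show in three steps that $\mathcal C_0^*$ and $\mathcal C_{1/2}^*$ intersect.

*Step 1.* Both $\mathcal C_b$ and $\mathcal C_b^*$ are convex. Given two blockmodels and $\alpha\in(0,1)$, combine them using block sizes $(\alpha\pi,(1-\alpha)\tilde\pi)$ and the matrix $\operatorname{diag}(\Theta/\alpha,\tilde\Theta/(1-\alpha))$. A tree is connected and has one more vertex than it has edges, so the moment vectors are averaged with weights $\alpha$ and $1-\alpha$. Invertibility is preserved.

Replacing $\Theta$ by $\Theta+\epsilon I$ shows that $\mathcal C_b^*$ is dense in $\mathcal C_b$. Finite-dimensional convex sets with the same closure have the same relative interior. Thus $\operatorname{ri}\mathcal C_b\subseteq\mathcal C_b^*$.

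*Step 2.* Splitting a block into sub-blocks with identical rows changes no tree moment, provided their laws average to the original law. So $\mathcal C_b$ is also the set of vectors attained when every $Q_a$ lies in the convex hull of $\mathcal Q_b$. The closure of $\mathcal Q_0$ contains the four point masses, so the convex hull of $\mathcal Q_0$ contains every law with positive cells. Hence $\mathcal C_{1/2}\subseteq\mathcal C_0$.

*Step 3.* In the coordinates $(E[x],E[y],E[xy])$, the set $\mathcal Q_{1/2}$ is

$$\{(s,\ t+s/2,\ st+s/2):0<s<1,\ 0<t<1/2\}.$$

It lies in no plane, so its convex hull has nonempty interior. For fixed $(\pi,\Theta)$, an affine function of the moment vector is a polynomial in the $Q_a$. If the function vanishes on $\mathcal C_{1/2}$, this polynomial vanishes on an open set and therefore everywhere. So $\mathcal C_{1/2}$ and $\mathcal C_0$ have the same affine hull, and

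$$\emptyset\ne\operatorname{ri}\mathcal C_{1/2}\subseteq\operatorname{ri}\mathcal C_0.$$

By Step 1, any point of $\operatorname{ri}\mathcal C_{1/2}$ lies in $\mathcal C_0^*\cap\mathcal C^*_{1/2}$.

Divide the two resulting matrices by a common constant so that their entries are at most one. The moments still agree. Assumptions 1–5 hold because there are finitely many blocks, both matrices are invertible, and all cells are positive.

(ii) Choose $\theta\in(0,1/2]$ with $\liminf\theta d_n<1$. Let $s(u)$ equal $1$, $-1$ and $0$ on the three thirds of $[0,1]$. Set

$$f(u,v)=1-\theta/2+(\theta/2)s(u)s(v),\qquad\lambda=s^2.$$

The three link functions are distinct, so Assumption 3 holds. Since $\int s\,\mathbb 1\{s^2\in B\}=0$, every $T\mathbb 1\{\lambda\in B\}$ is constant. By induction $\mathcal H$ is trivial, and Proposition 4(ii) applies. Its Model 2 has constant $f$ and constant social influence. Both models satisfy Assumptions 1–3 and 5.

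(iii) Along a subsequence, $d_n\le C\log n$ for some $C\ge1$. Let $\theta=1/(2C)$, and let $s(u)=\pm1$ on the two halves of $[0,1]$. Set $f(u,v)=1-\theta+\theta\mathbb 1\{s(u)=s(v)\}$, an invertible blockmodel. Let $y_i\in\{-1,1\}$ have conditional mean $\lambda(w_i)=s(w_i)/2$, and let $x_i$ be an independent standard normal variable. Assumptions 1–5 hold.

The open graph in the proof of Lemma B4 has link probability at most $\log n/(2n)$. So along the subsequence it has an isolated vertex w.h.p. Let $i$ be the first one. Given the states of all pairs and all the data, $s(w_i)=y_i$ with probability $3/4$. Any estimator therefore misses $\lambda(w_i)$ by at least $1/2$ with probability at least $1/4-o(1)$. $\square$

### A.5 Proof of Proposition 5

*Selection.* Planted tree functions lie in the range of $T$, so $\mathcal P$ is finite-dimensional. It contains $\lambda$ by Lemma 1(iii). Consider the population rule that keeps a planted tree when its function is linearly independent of those already kept. This rule selects a fixed finite basis of $\mathcal P$.

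Let $G_{jl}=\langle g_{\tau_j},g_{\tau_l}\rangle$ and $\Delta=\operatorname{diag}(\kappa^{-|\tau_j|})$. Since $d_n$ is bounded away from zero, (5) gives $\|\hat G-\Delta G\Delta\|\le C^Jn^{-2/5}=o(n^{-1/4})$ w.h.p. By Weyl's inequality, every candidate whose population submatrix is singular is rejected. The finitely many submatrices accepted by the population rule have smallest eigenvalues bounded away from zero, so they are accepted. The two rules thus agree w.h.p., and I treat the list as fixed.

*Reduction.* Without the penalty, replacing $\hat\rho$ by $\rho_n$ does not change $\tilde\beta$. Hence $\tilde\beta=\Phi(\hat t)$, where $\hat t$ is a fixed finite vector of statistics $\hat t(H)$ and $\Phi$ solves the normal equations. The population Hessian is positive definite by Assumption 2 and the linear independence of the basis. So $\Phi$ is smooth near $t=E[\hat t]$, and $\Phi(t)=\beta$ by (4). It suffices to prove that $\sqrt N(\hat t-t)$ is asymptotically normal. Here $N=\lfloor n/(2m+1)\rfloor$ and $N\rho_n\to\nu\in(0,\infty]$.

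*Covariances.* Identify vertices with their folds, and let $H,H'$ have vertex sets $V,V'$. For nonempty $S\subseteq V\cap V'$, let $e_S$ be the number of common edges within $S$. Form $H\cup_SH'$ from disjoint copies of the trees by identifying the vertices in $S$, multiplying their weights, and merging those common edges. Pairs of summands that agree exactly on $S$ contribute

$$(1+o(1))N^{1-|S|}\big(\rho_n^{-e_S}t(H\cup_SH')-t(H)t(H')\big)$$

to $N\operatorname{Cov}(\hat t(H),\hat t(H'))$. This is $O(1/N)$ unless $e_S=|S|-1$, in which case $H\cup_SH'$ is a tree. With the convention $\infty^0=1$, the limiting covariance is

$$\sum_{S\ne\emptyset:\ e_S=|S|-1}\nu^{1-|S|}\,t(H\cup_SH')-|V\cap V'|\,t(H)t(H').\tag{7}$$

*Normality.* First suppose the weights are bounded. Take $r\ge3$ summands from trees with $e_1,\dots,e_r$ edges. Their joint cumulant vanishes unless the union of the embedded trees is connected. A connected union on $v$ agents has at least $v-1$ links, and $v-1\le\sum_je_j$. In each term of the moment–cumulant formula, every link appears in at least one factor. The cumulant is therefore $O(\rho_n^{v-1})$, and there are $O(N^v)$ such configurations.

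It follows that each joint cumulant of order $r$ of $\sqrt N\hat t$ is a finite sum of terms

$$O\big(N^{1-r/2}(N\rho_n)^{v-1-\sum_je_j}\big)=O(N^{1-r/2}).$$

The method of moments gives joint normality.

For general weights, truncate them at a fixed level. By multilinearity and Lemma B1, the variance of the resulting change in $\sqrt N(\hat t-t)$ tends to zero as the level grows, uniformly over large $n$. So the limit is again normal with covariance (7). The delta method gives the limit law of $\tilde\beta$.

*Variance estimation.* The weights in (7) are bounded by polynomials of degree four in $z$. They are square-integrable because $x_i$ and $\varepsilon_i$ have eighth moments and $\lambda$, being in the range of $T$, is bounded. By Lemma B1, every moment in (7) and in $\nabla\Phi(t)$ is consistently estimated by its count, computed on a fixed and sufficiently large number of folds.

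Use these counts with $\hat\rho$ in place of $\rho_n$, and use $N\hat\rho$ in place of $\nu$. The plug-in estimator converges to the delta-method variance computed with $(\bar f\rho_n,f/\bar f)$ in place of $(\rho_n,f)$. This pair generates the same data, and the calculation above applies to any bounded $f$. The limit is therefore $\Omega$. $\square$
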